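# GLOBAL BIAS REDUCTION IN KERNEL DENSITY ESTIMATION BY REPEATED TRANSFORMATION TO NORMALITY

Claude

*Autonomous unpublished manuscript*

The transformation-kernel estimator of Ruppert and Cline repeatedly maps the data toward a target distribution and smooths them again. Its known rates hold at a fixed point where the density is smooth and positive. We study its integrated error, for the Gaussian kernel and a fixed number $t\ge2$ of steps. The density is smooth and positive on an unknown interval and satisfies a regularity condition that permits jumps, poles and heavy tails at the ends.

With a normal target and a variance correction, the bandwidths multiply. Up to logarithmic factors, the bias obeys the bound for a single kernel estimator with bandwidth $h_1\cdots h_t$, while the stochastic error depends only on the individual bandwidths. Iteration therefore reduces boundary bias without locating the boundary. Every infinitely smooth density in the class can be estimated at the $L_1$ rate $n^{-1/2+\varepsilon}$, with suitable $t$ and bandwidths.

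For power-law and normal tails, and bandwidths of a common polynomial order, we find the exact exponent of the $L_1$ risk. We also find it for the usual uniform target when the density is bounded, and there it does not improve after the second step. At the normal density the best exponents are $3/7$ for the uniform target and $2t/(4t+1)$ for the normal target. At the exponential density they are $1/3$ and $t/(2t+1)$.

*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Boundary bias, extreme value index, $L_1$ error, saturation, target distribution, unknown support, variance correction.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ and cdf $F$. Write $\phi$ and $\Phi$ for the standard normal density and cdf, and put $\phi_h(x)=h^{-1}\phi(x/h)$. The Gaussian kernel density estimator (KDE) is

$$\hat f_1(x)=n^{-1}\sum_{i=1}^n\phi_{h_1}(x-X_i).$$

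Ruppert and Cline (1994) use the cdf of a KDE to bring the data close to a target distribution, estimate the density of the transformed data and transform back. Repeating this gives their $t$-step transformation-kernel density estimator (TKDE). For the uniform target and a compactly supported kernel, they obtain the error $O_P(n^{-2t/(4t+1)})$ at a point near which $f$ is positive and has $2t$ bounded derivatives. Hössjer and Ruppert (1995) derive the leading bias and stochastic terms at such a point.

Does iteration improve the estimate *as a whole*, and does the answer depend on the target? The pointwise theory favors the uniform target, which smoothing leaves unchanged. Ruppert and Cline note that a normal target might be combined with the variance correction of Jones (1991), but they do not study this. They also warn that the boundary bias of the first step survives the later ones.

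We show that the two targets behave very differently, and that the normal target is the better one in the cases we compare. The reason can be seen informally. On the uniform scale, a window of width $h$ holds probability about $h$ wherever it is placed. Errors made by the first step within the outermost fraction $h$ of the distribution are therefore too fine for later steps to see. On the normal scale, a window at tail probability $u$ holds probability about $hu$. Each step magnifies the region not yet resolved by a factor of about $1/h$, so a boundary layer of width $h$ shrinks to width $h^2$, then $h^3$, and so on.

Theorem 2.1 makes this precise for densities that are smooth and positive inside their support and have regular tails. It bounds the relative error of the normal-target TKDE simultaneously at all points with enough data nearby. Theorems 2.2 and 2.3 give matching upper and lower bounds on the $L_1$ risk, for power-law or normal tails and bandwidths of a common order. In every case covered by Theorem 2.3, the uniform target fails to attain globally even its two-step pointwise rate.

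The ingredients of the estimator are not new. On the probability scale, one variance-corrected step applies a Gaussian copula kernel, as in Jones and Henderson (2007). Geenens (2014) studies the related probit transformation. These papers, like Marron and Ruppert (1994), assume that the support is known. Koekemoer and Swanepoel (2008) advocate an estimated transformation to normality as a remedy for boundary bias and spurious bumps, and theirs is the proposal closest to ours. Yang and Marron (1999) iterate parametric transformations. Away from the ends, the mechanism of bias reduction is that of twicing [Stuetzle and Mittal (1979)]. Tails are known to spoil the bias of Abramson's estimator, for a different reason [Terrell and Scott (1992), Hall, Hu and Marron (1995)].

A jump limits the rate of a KDE of any order [Cline and Hart (1991)]. Better rates can be had by estimating the endpoint [Hall and Park (2002)] or by fitting piecewise polynomials with free knots [Chan, Diakonikolas, Servedio and Sun (2014)]. The estimator studied here does neither, and uses one global bandwidth per step. As far as we know, the multiplication of bandwidths, the resulting global rates and the saturation of the uniform target are new.

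## 2. Asymptotics

Fix an integer $t\ge2$. Let $\hat T_0(x)=x$, $\sigma_1=1$ and $\sigma_j=(1+h_j^2)^{1/2}$ for $j\ge2$. For $j=1,\dots,t$, define

$$\hat F_j(x)=n^{-1}\sum_{i=1}^n\Phi\left(\frac{\sigma_j\hat T_{j-1}(x)-\hat T_{j-1}(X_i)}{h_j}\right),\qquad \hat T_j=\Phi^{-1}\circ\hat F_j. \tag{2.1}$$

The *normal-target TKDE* is $\hat f_t=\hat F_t'$, which is always a density. The factor $\sigma_j$ is Jones' correction, with the mean and variance of the target in place of the sample moments.

The *uniform-target TKDE* is $\tilde f_t=\tilde F_t'$, where $\tilde F_1=\hat F_1$ and, for $j\ge2$,

$$\tilde F_j=S_j\circ\tilde F_{j-1},\qquad S_j(y)=n^{-1}\sum_{i=1}^n\int_0^y k_{h_j}\big(v,\tilde F_{j-1}(X_i)\big)\,dv. \tag{2.2}$$

Here

$$k_h(y,y')=\sum_{l\in\mathbb Z}\{\phi_h(y-y'+2l)+\phi_h(y+y'+2l)\}.$$

This is the boundary kernel in Section 3 of Ruppert and Cline (1994), completed by exponentially small terms so that it integrates exactly to 1.

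Let $T=\Phi^{-1}\circ F$ be the exact transformation to normality. Its slope and inverse are

$$\lambda=T'=f/\phi(T),\qquad g_0=T^{-1}.$$

We use the following assumptions.

**(A1)** For some $-\infty\le a<b\le\infty$, $f$ vanishes off $(a,b)$ and is positive with $2t$ continuous derivatives on $(a,b)$. There are constants $B_k\ge1$ such that

$$|(\log g_0')^{(k)}(z)|\le B_k(1+|z|)^k,\qquad z\in\mathbb R,\quad 1\le k\le2t.$$

**(A2)** For some $B\ge1$, $n^{-1}\le h_1\le n^B$ and $n^{-1}\le h_j\le n^{-1/B}$ for $2\le j\le t$.

Assumption (A1) holds for many standard families; see Section 3. Put

$$H=h_1\cdots h_t,\qquad h_*=\min(h_2,\dots,h_t),\qquad \eta(x)=\big[n\min\{h_1f(x),\,h_*\phi(T(x))\}\big]^{-1/2}.$$

Our first result shows that the bandwidths enter the bias bound only through their product. All proofs are in Section 5.

**THEOREM 2.1.** *Assume* (A1) *and* (A2). *There is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-2}$,*

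$$\left|\log\frac{\hat f_t(x)}{f(x)}\right|\le(\log n)^C\big[\min\{1,H\lambda(x)\}^2+\eta(x)\big] \tag{2.3}$$

*for every $x\in(a,b)$ with $\eta(x)\le(\log n)^{-C}$.*

Write $R(\hat f)=\mathbb E\int|\hat f-f|$ for the $L_1$ risk, the integral being over the whole line.

**COROLLARY 2.1.** *Under* (A1) *and* (A2), *for some $C$ and all large $n$,*

$$R(\hat f_t)\le(\log n)^C\left[\int\min(1,H\lambda)^2\,dF+\int\min\Big\{f,\Big(\frac{f}{nh_1}\Big)^{1/2}\Big\}+(nh_*)^{-1/2}\right]. \tag{2.4}$$

*In particular, if $\int\lambda^2dF$ and $\int f^{1/2}$ are finite and every $h_j=n^{-1/(4t+1)}$, then $R(\hat f_t)=O(n^{-2t/(4t+1)}(\log n)^C)$.*

For very heavy tails the middle term of (2.4) is large, because the first step leaves isolated bumps. A very large $h_1$ prevents this, and more steps make up for it.

**COROLLARY 2.2.** *Suppose* (A1) *holds for every $t$, and let $0<\varepsilon<1$. Take $h_1=n^{B_1}$, $h_2=\dots=h_t=n^{-\varepsilon}$ and $t\ge1+(2B_1+1/4)/\varepsilon$. Then $R(\hat f_t)=O(n^{-1/2+\varepsilon})$.*

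**REMARK 2.1.** If every $\sigma_j$ is replaced by 1, then (2.1) is the uncorrected normal-target TKDE. Inequalities (2.3) and (2.4) remain true with $h_t^2$ added inside the brackets. Thus the target alone shrinks the boundary layer, and the correction supplies the higher order.

Exact rates require information about the less favorable end of the distribution, which we take to be the left one.

**(A3)** As $x\downarrow a$, one of the following holds for some $c>0$.

(i) $a$ is finite, $f(x)\sim c(x-a)^{\gamma-1}$ with $\gamma>0$, and $(x-a)^2f''/f\to(\gamma-1)(\gamma-2)$. Put $\xi=-1/\gamma$.

(ii) $a=-\infty$, $f(x)\sim c\phi(v)$ with $v=(x-\mu)/\tau$ and $\tau>0$, and $\tau^2f''/f=v^2-1+o(1)$. Put $\xi=0$ and $\gamma=\infty$.

(iii) $a=-\infty$, $f(x)\sim c|x|^{-\alpha-1}$ with $\alpha>2$, and $x^2f''/f\to(\alpha+1)(\alpha+2)$. Put $\xi=1/\alpha$ and $\gamma=\infty$.

In addition, $f\le C(1-F)^{1+\xi}|\log(1-F)|^C$ near $b$ for some $C$, and $X_1$ has a finite absolute moment of some order greater than 1.

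**(A4)** $h_j/h\to c_j\in(0,\infty)$ for $1\le j\le t$, where $n^{-1+\varepsilon_0}\le h\le n^{-\varepsilon_0}$ for some $\varepsilon_0>0$.

The number $\xi$ is the extreme value index of the left end.

**THEOREM 2.2.** *Under* (A1), (A3) *and* (A4),

$$R(\hat f_t)=n^{o(1)}\{h^\beta+(nh)^{-1/2}\},\qquad\beta=t\min(\gamma,2). \tag{2.5}$$

*The factor $n^{o(1)}$ lies between two powers of $\log n$.*

For the uniform target, the order of the bias does not depend on $t$.

**THEOREM 2.3.** *Assume* (A1), (A3) *and* (A4), *and suppose that $f$ is bounded, so that $\gamma\ge1$. Then*

$$R(\tilde f_t)=n^{o(1)}\{h^\beta+(nh)^{-1/2}\},\qquad\beta=\begin{cases}\gamma,&1\le\gamma\le2,\\ 3+2\xi,&2<\gamma\le\infty.\end{cases} \tag{2.6}$$

In both theorems the best rate is $n^{-\beta/(2\beta+1)+o(1)}$, attained at $h=n^{-1/(2\beta+1)}$. In (2.6) we always have $\beta<4$. The difference also appears in the integrated mean squared error (IMSE).

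**COROLLARY 2.3.** *Let $f=\phi$. Under* (A4), *the IMSE of $\tilde f_t$ is at least $n^{-6/7-o(1)}$. If every $h_j=n^{-1/(4t+1)}$, the IMSE of $\hat f_t$ is $O(n^{-4t/(4t+1)}(\log n)^C)$.*

## 3. Examples

Let $\mathcal D=\{F(1-F)/f\}\,d/dx$. A sufficient condition for the inequalities in (A1) is

$$\sup_{a<x<b}|\mathcal D^k\log f(x)|<\infty,\qquad1\le k\le2t. \tag{3.1}$$

Indeed, with $z=T(x)$ we have $\log g_0'=\log\phi-\log f$ and $d/dz=[\phi/\{\Phi(1-\Phi)\}]\mathcal D$. The factor in brackets is $O(1+|z|)$ and has bounded derivatives. For $k=1$, (3.1) is the condition of Csörgő and Révész (1978) from the theory of quantile processes.

Differentiating the usual tail expansions verifies (3.1), for all $k$, for the beta, gamma, Pareto and Student densities and for finite normal mixtures. Table 1 lists some consequences of Theorems 2.2 and 2.3.

**TABLE 1.** *Exponent $\rho$ in the best $L_1$ rate $n^{-\rho+o(1)}$ under* (A4)

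| Density | Uniform target, any $t\ge2$ | Normal target, $t=2$ | Normal target, general $t$ |
|---|---|---|---|
| Chi-squared, 1 d.f. | not covered | $1/3$ | $t/(2t+2)$ |
| Exponential or uniform | $1/3$ | $2/5$ | $t/(2t+1)$ |
| Beta$(2,2)$ | $2/5$ | $4/9$ | $2t/(4t+1)$ |
| Gamma, shape 3 | $7/17$ | $4/9$ | $2t/(4t+1)$ |
| Normal or finite normal mixture | $3/7$ | $4/9$ | $2t/(4t+1)$ |
| Student, 4 d.f. | $7/16$ | $4/9$ | $2t/(4t+1)$ |

For the exponential density, $\lambda(x)$ equals $1/x$ near 0, up to a logarithmic factor. Take every $h_j=h=n^{-1/(2t+1)}$. Then (2.3) shows that the relative error tends to zero uniformly on $[h^t(\log n)^C,1]$ for large enough $C$. The estimator is not told that the support has an endpoint.

The fifth row includes both densities for which Ruppert and Cline display simulations. They also report poor results for lognormal data. For the standard lognormal density $g_0(z)=e^z$ and $\lambda(x)=1/x$, so Corollary 2.1 gives the normal target the rate $n^{-2t/(4t+1)}$, up to logarithms. The Cauchy density and Pareto densities with infinite mean are covered by Corollary 2.2.

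## 4. Further comments

The results are asymptotic. The powers of $\log n$ depend on $t$, and we have not tried to reduce them. We make no claim about which target is better at a given sample size.

Our bandwidths are deterministic. The lower bounds in Theorems 2.2 and 2.3 concern bandwidths of a common order, as in the main theorem of Ruppert and Cline. We have not proved them for bandwidths of different orders.

The normal target magnifies only the two ends of the distribution. Assumption (A1) excludes interior jumps and zeros, and we do not expect iteration to help there in the same way.

## 5. Proofs

We begin with notation and six lemmas. Put $\ell=\log n$ and $Z_M=[-M\ell^{1/2},M\ell^{1/2}]$. Positive constants $C,c$ may change from line to line. They may depend on $f$, $t$ and other fixed parameters, but not on $n$, the point considered or the sample. All statements are for large $n$. We write $U\lesssim V$ if $U\le\ell^CV$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We often use

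$$c\,\Phi(-|y|)\le\phi(y)\le C(1+|y|)\Phi(-|y|). \tag{5.1}$$

Let $F_j$, $T_j$ and $f_j$ be the nonrandom functions obtained when the average in (2.1) is replaced, at every step, by an integral against $F$. Functions of $x\in(a,b)$ are also regarded as functions of $z=T(x)$, so that $\lambda=1/g_0'$ and $f=\phi\lambda$. Derivatives of $f$ are always taken in $x$.

Put $H_j=h_1\cdots h_j$ and define the following functions of $z$:

$$g_j=T_j\circ g_0,\qquad A_j=\Phi(g_j),\qquad r_j=f_j/f,\qquad\omega_j=h_j/g_{j-1}',$$

$$D_j(z,w)=\frac{\sigma_jg_{j-1}(z)-g_{j-1}(w)}{h_j},\qquad m_j(z)=\int\phi(D_j(z,w))\phi(w)\,dw.$$

When it is small, $\omega_j$ is the width of the $j$th window on the $z$ scale. By definition,

$$A_j=\int\Phi(D_j)\phi(w)\,dw,\qquad A_j'=\phi(g_j)g_j'=\phi r_j=\sigma_jm_j/\omega_j. \tag{5.2}$$

The first lemma says that smoothness is preserved even where the estimate is poor. The lower bound in (5.4) is the magnification described in Section 1.

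**LEMMA 5.1.** *Assume* (A1) *and* (A2), *and fix $M$. Uniformly on $Z_M$, for $1\le j\le t$ and $1\le k\le2t$,*

$$|(\log g_j')^{(k)}|+|(\log r_j)^{(k)}|\lesssim1,\qquad|\log r_j|+g_j^2\le C\ell, \tag{5.3}$$

$$\min\{1,(H_j\lambda)^{-1}\}\lesssim g_j'\lesssim1, \tag{5.4}$$

$$\phi\min(1,\omega_j)\lesssim m_j\lesssim\min(A_j,1-A_j). \tag{5.5}$$

**PROOF.** We use induction on $j$, for all $M$ at once. Write $g=g_{j-1}$ and omit the subscript $j$ from $h,\sigma,\omega,D,m,A$. By (A1) when $j=1$, and by induction otherwise, on every $Z_M$ we have

$$n^{-C}\le g'\le n^C,\qquad|g^{(k+1)}|\lesssim g'\quad(k\le2t).$$

Put $\kappa=(\sigma-1)g/h$. It is zero for $j=1$. For $j\ge2$, it and its first $2t$ derivatives are $\lesssim h$ in absolute value, and hence are $o(1)$.

Choose $\delta=\ell^{-C}$ so that none of $\phi$, $\lambda$, $g'$ and (if $j\ge2$) $r_{j-1}$ changes by more than a factor 2 over a distance $\delta$ in $Z_{M+1}$. The same choice is used in later proofs.

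If $|w-z|\le\min(\delta,\omega)$, then $|D|\le3$. This gives the first part of (5.5), and in particular $m\ge n^{-C}$. Splitting the integral at $|D|=\ell$ then gives, for each fixed $k$,

$$\int(1+|D|)^{2k}\phi(D)\phi(w)\,dw\lesssim m. \tag{5.6}$$

We next show that $|m^{(k)}|\lesssim m$ for $k\le2t$. Let $0\le\chi\le1$ be a smooth function with bounded derivatives, equal to 1 on $Z_{M'}$ and to 0 off $Z_{M'+1}$. Split $m$ into the parts with weights $\chi(w)$ and $1-\chi(w)$.

In the second part, $|\partial_z^k\phi(D(z,w))|\le n^C$, with $C$ independent of $M'$. Its derivatives are therefore at most $m$ in absolute value if $M'$ is large. In the first part, substitute $w=z+s$. For $k\ge1$,

$$|\partial_z^kD(z,z+s)|=\left|\kappa^{(k)}(z)-h^{-1}\int_z^{z+s}g^{(k+1)}\right|\lesssim1+|D|.$$

Hence the $k$th derivative of the integrand is $\lesssim(1+|D|)^{2k}\phi(D)\phi(z+s)$ in absolute value, and (5.6) applies.

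By (5.2), $A'\ge n^{-C}$ and $|(\log A')^{(k)}|\lesssim1$ for $1\le k\le 2t$. Integrating $A'$ over an interval of length $\ell^{-C}$ on either side of $z$ gives $A'\lesssim\min(A,1-A)$. Thus $g_j^2\le C\ell$ and, by (5.1), $g_j'\lesssim1$. The rest of (5.3) follows from $r_j=A'/\phi$ and successive differentiation of

$$\log g_j'=\log A'+g_j^2/2+\text{const}.$$

Since $\phi\circ\Phi^{-1}$ is concave, Jensen's inequality gives $m\le\phi(g_j)$. With (5.1), this completes (5.5).

Finally, for $w>z$ we have $D\le1$, and so $\Phi(D)\le C\phi(D)$. This and the symmetric statement yield

$$A\le C(\phi+m)\quad(z\le0),\qquad1-A\le C(\phi+m)\quad(z\ge0). \tag{5.7}$$

By (5.1), (5.2) and (5.5),

$$g_j'\gtrsim\frac{m}{\omega(\phi+m)}\gtrsim\frac{\min(1,\omega)}{\omega}=\min(1,g_{j-1}'/h_j).$$

This gives the lower bound in (5.4). □

It follows that

$$\omega_1=h_1\lambda,\qquad h_j\lesssim\omega_j\lesssim\max(h_j,H_j\lambda)\quad(j\ge2). \tag{5.8}$$

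**LEMMA 5.2.** *Assume* (A1) *and* (A2), *and put $\theta_j=\min(1,H_j\lambda)^2$. Uniformly on each $Z_M$,*

$$|(\log r_j)^{(k)}|\lesssim\theta_j,\qquad1\le j\le t,\quad0\le k\le2(t-j).$$

**PROOF.** We use induction, with the same abbreviations and with $\theta_0=1$. By (5.3), it suffices to treat a point $z_0$ at which $H_j\lambda\le\ell^{-C_0}$, for a large $C_0$ of our choice. By (5.8), we may then assume $\omega\le\delta/(8\ell)$ at $z_0$.

Let $p$ be the density of $T_{j-1}(X_1)$. Put $\nu=p$ if $j=1$ and $\nu=p/\phi$ if $j\ge2$. Then $\nu\circ g$ equals $\phi\lambda$ in the first case and $1/r_{j-1}$ in the second. With $N$ standard normal, define

$$Qv(y)=\mathbb Ev\big((y+hN)/\sigma\big).$$

By (5.2), at $y=g(z)$,

$$r_j(z)=\frac{\sigma\int\phi_h(\sigma y-y')p(y')\,dy'}{p(y)}=\frac{Q\nu(y)}{\nu(y)}. \tag{5.9}$$

For $j\ge2$ we have used the identity $\phi_h(\sigma y-y')\phi(y')=\phi_h(\sigma y'-y)\phi(y)$, which holds because $\sigma^2=1+h^2$.

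Put $y_0=g(z_0)$, $s=g'(z_0)$ and $v=\nu/\nu(y_0)-1$. Below, $\theta_{j-1}$ and $\omega$ are evaluated at $z_0$. By the induction hypothesis, or (A1) if $j=1$, and the chain rule,

$$|v^{(k)}(y)|\lesssim\theta_{j-1}s^{-k},\qquad|y-y_0|\le\delta s/2,\quad0\le k\le2(t-j)+2.$$

Let $\chi$ be a smooth cutoff, scaled to this interval and equal to 1 on its middle half. Then $v_1=\chi v$ satisfies the same bounds on the whole line. We have

$$(Qv_1)^{(k)}(y_0)=\sigma^{-k}\mathbb Ev_1^{(k)}(y_0+U),$$

where $U=(y_0+hN)/\sigma-y_0$ satisfies $|\mathbb EU|\lesssim\sigma-1$ and $\mathbb EU^2\lesssim h^2$. For $k\le2(t-j)$, Taylor's theorem gives

$$|(Qv_1-v_1)^{(k)}(y_0)|\lesssim\theta_{j-1}s^{-k}\{(\sigma-1)(1+s^{-1})+h^2s^{-2}\}\lesssim\theta_{j-1}\omega^2s^{-k}. \tag{5.10}$$

In the last step, either $\sigma=1$, or $\sigma-1\le h^2$ and $s\lesssim1$.

The function $v-v_1$ vanishes within $2\ell h$ of $y_0$. Its image under $Q$ is negligible at $y_0$, together with its derivatives. For the term $1-\chi$, this is a Gaussian tail bound. For the term $(1-\chi)\nu/\nu(y_0)$, write the integral against $p$ as in (5.9), and use $\int p=1$ and $p(y_0)\ge n^{-C}$. The right side of (5.10) is at least $n^{-C}$, so (5.10) holds for $v$ as well.

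Now $r_j-1=\{(Qv-v)/(1+v)\}\circ g$. Therefore

$$|(r_j-1)^{(k)}(z_0)|\lesssim\theta_{j-1}\omega_j^2\lesssim(H_j\lambda)^2.$$

The last inequality follows from (5.8). For $j\ge2$, consider separately $H_{j-1}\lambda\le1$ and $H_{j-1}\lambda>1$. The implied constants do not depend on $C_0$. For large $C_0$ we thus have $|r_j(z_0)-1|\le1/2$, and we may pass to the logarithm. □

Let $P$ and $P_n$ be the true and empirical distributions, on either the $x$ or the $z$ scale. Call a function *unimodal* if its upper level sets are intervals. This includes monotone functions.

**LEMMA 5.3.** *There is an event $\Omega$ of probability at least $1-n^{-2}$ on which*

$$|(P_n-P)\psi|\lesssim(P\psi/n)^{1/2}+1/n$$

*for all unimodal $\psi$ with values in $[0,1]$.*

**PROOF.** Apply Bernstein's inequality and a union bound to the $O(n^2)$ intervals whose ends are quantiles of orders $i/n$. Every interval is bracketed by two such intervals, possibly empty, whose probabilities differ by at most $2/n$. This proves the bound for indicators of intervals. For general $\psi$, write $\psi=\int_0^1I\{\psi>s\}\,ds$ and use Jensen's inequality. □

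The bound holds for all unimodal functions at once, so it applies to kernels composed with data-dependent monotone transformations. Put $\hat g_j=\hat T_j\circ g_0$.

**LEMMA 5.4.** *Assume* (A1) *and* (A2). *For each $j\le t$ there is a $C_j$ such that, on $\Omega$ and wherever $\eta\le\ell^{-C_j}$,*

$$|\hat g_j-g_j|+|\log(\hat g_j'/g_j')|+|\log(\hat f_j/f_j)|\lesssim\eta.$$

**PROOF.** We again use induction. Since $\eta^{-2}=n\phi\min(h_1\lambda,h_*)$, the points in question lie in $Z_2$. Fix such a point $z$. By (5.5) and (5.8),

$$\min(A,1-A)\gtrsim m\gtrsim1/(n\eta^2). \tag{5.11}$$

Write $\hat g=\hat g_{j-1}$, and let $\hat D$ be $D$ with $\hat g$ in place of $g$. We claim that

$$\int\{|\phi(\hat D)-\phi(D)|+|\Phi(\hat D)-\Phi(D)|\}\phi(w)\,dw\lesssim\eta(z)m. \tag{5.12}$$

This is trivial for $j=1$, so let $j\ge2$. Put

$$W=\{w:|g(w)-g(z)|\le\ell h\},$$

and let $\eta^*(w)$ be the maximum of $\eta$ between $z$ and $w$. Suppose that $J$ is a closed interval containing $z$ such that $\eta\le\ell^{-C'}$ on $W\cap J$. The constant $C'\ge C_{j-1}$ is chosen first, and $C_j>C'$ afterwards.

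On $W\cap J$, the induction hypothesis gives

$$|\hat D-D|=h^{-1}\left|\int_w^z(\hat g'-g')+(\sigma-1)(\hat g-g)(z)\right|\lesssim\eta^*(w).$$

For large $C'$ this difference is at most $1/\ell$. Since $|D|\le\ell+1$ on $W$, the expression in braces in (5.12) is $\lesssim\eta^*(w)\phi(D)$ on $W\cap J$.

At an endpoint of $W$ that lies in $J$, $D$ and $\hat D$ have the same sign and absolute values at least $\ell-2$. Both are monotone in $w$, so the expression in braces is negligible everywhere beyond that endpoint. Apart from negligible terms, the left side of (5.12) is therefore

$$\lesssim\int_{W\cap J}\eta^*(w)\phi(D)\phi(w)\,dw+P(J^c)\,I\{W\not\subset J\}. \tag{5.13}$$

If $\omega(z)\le\delta/(2\ell)$, take $J=[z-\delta,z+\delta]$. Then $W\subset J$ and $\eta^*\le2\eta(z)$ on $J$, which proves (5.12).

Suppose instead that $\omega(z)>\delta/(2\ell)$. Then $m\gtrsim\phi(z)$ by (5.5). Moreover,

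$$g'(w)\le4\ell h/\delta,\qquad w\in W\cap Z_2.$$

For $|w-z|\le\delta$ this follows from $g'(w)\le2g'(z)$. Otherwise it follows because $g$ changes by at most $\ell h$ on the interval of length $\delta$ from $w$ toward $z$.

Since $h\le n^{-1/B}$, (5.4) now forces $h_1\lambda\ge H_{j-1}\lambda\ge1$ on $W\cap Z_2$. Hence $\eta=(nh_*\phi)^{-1/2}$ there. Take

$$J=\{w:nh_*\phi(w)\ge\ell^{2C'}\}\subset Z_2.$$

On $W\cap J$ we have $\eta^*(w)=\max\{\eta(z),\eta(w)\}$. The integral in (5.13) is thus at most

$$\eta(z)m+(nh_*)^{-1/2}\int_{|w|>|z|}\phi^{1/2}\le\eta(z)\{m+C\phi(z)\}.$$

Also $P(J^c)\lesssim(nh_*)^{-1}=\eta(z)^2\phi(z)$. This proves (5.12) in the second case.

The functions $\phi(\hat D)$, $\Phi(\hat D)$ and $1-\Phi(\hat D)$ are unimodal in $w$. By (5.11), (5.12) and Lemma 5.3, their empirical averages equal $m$, $A$ and $1-A$, respectively, with relative errors $\lesssim\eta$. Choose $C_j$ so that these errors are at most $1/2$. Then (5.1) gives $|\hat g_j-g_j|\lesssim\eta$. The other two bounds follow from $g_j^2\le C\ell$ and

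$$\hat g_j'=\frac{\sigma\hat g'\,P_n\phi(\hat D)}{h\,\phi(\hat g_j)},\qquad\frac{\hat f_j}{f_j}=\frac{\phi(\hat g_j)\hat g_j'}{\phi(g_j)g_j'}.\qquad\square$$

**LEMMA 5.5.** *Under* (A1) *and* (A4), *both $R(\hat f_t)$ and $R(\tilde f_t)$ are $\gtrsim(nh)^{-1/2}$.*

**PROOF.** In this proof only, let $\hat G_j$ denote either $\hat F_j$ or $\tilde F_j$, and let $G_j$ be its nonrandom version. Let $\mathbb F_n$ be the empirical cdf. For $j\ge2$,

$$\hat G_j(x)=\int K\big(\hat G_{j-1}(x),\hat G_{j-1}(x')\big)\,d\mathbb F_n(x'),$$

where $K(y,y')$ is either $\Phi(\{\sigma_j\Phi^{-1}(y)-\Phi^{-1}(y')\}/h_j)$ or $\int_0^yk_{h_j}(v,y')\,dv$.

In both cases $K$ takes values in $[0,1]$, increases in $y$, decreases in $y'$ and satisfies $\int_0^1K(y,y')\,dy'=y$. For the second kernel, monotonicity in $y'$ holds because $-\partial_{y'}K$ is the transition density of Brownian motion killed at 0 and 1. If $y$ stays away from 0 and 1 and $|y-y'|\ge c$, then $K-I\{y'<y\}$ and $\partial_yK$ are negligible.

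The ratio $G_j'/G_{j-1}'$ is the average of the density of $G_{j-1}(X_1)$ against the probability density $\partial_yK(y,\cdot)$, with $y=G_{j-1}(x)$. By induction, therefore,

$$G_j'/f=1+O(h) \tag{5.14}$$

on compact subsets of $(a,b)$. By Scheffé's theorem, $G_j\to F$ uniformly.

Put $\zeta_j=(\hat G_j-G_j)-(\mathbb F_n-F)$. We claim that, on $\Omega$ and on each compact subset of $(a,b)$,

$$|\zeta_j|\lesssim(h/n)^{1/2}. \tag{5.15}$$

For $j=1$ this follows from Lemma 5.3, because $\zeta_1$ is a Gaussian average of increments of $\mathbb F_n-F$. For $j\ge2$, let $\hat K$ and $\bar K$ denote $K$ evaluated with $\hat G_{j-1}$ and $G_{j-1}$, respectively. The identity $\int_0^1K\,dy'=y$ gives

$$\zeta_j-\zeta_{j-1}=-\int\hat K\,d\zeta_{j-1}+\int(\hat K-\bar K)\,d(F-G_{j-1}).$$

Let $J\subset(a,b)$ be a compact interval containing the given compact set in its interior. Integration by parts bounds the first term by $\sup_J|\zeta_{j-1}|$, plus a negligible amount.

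In the second term the contribution of $J^c$ is negligible. Put $\Delta=\sup_J|\hat G_{j-1}-G_{j-1}|$, so that $\Delta\lesssim n^{-1/2}$ by induction. With $y=G_{j-1}(x)$ and $y'=G_{j-1}(x')$, monotonicity gives, for $x'\in J$,

$$|\hat K-\bar K|\le K(y+\Delta,y'-\Delta)-K(y-\Delta,y'+\Delta).$$

The integral of the right side over $\Delta\le y'\le1-\Delta$ is at most $4\Delta$. By (5.14), the second term is $\lesssim hn^{-1/2}$ in absolute value. This proves (5.15).

Choose at least $c/\pi_n$ disjoint intervals $I$ between the quartiles of $F$, each of probability $\pi_n=h\ell^{C_0}$. If $C_0$ is large, then on $\Omega$

$$\int_I(\hat G_t'-f)=(P_n-P)(I)+c_I+o\big((\pi_n/n)^{1/2}\big),$$

with $c_I$ nonrandom. By the Berry–Esseen theorem, $|(P_n-P)(I)+c_I|\ge\frac14(\pi_n/n)^{1/2}$ with probability at least $1/2$, whatever the value of $c_I$. Summing expectations over $I$ bounds the risk below by $c(n\pi_n)^{-1/2}$. □

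The last lemma shows that the uniform target cannot correct details finer than $h$.

**LEMMA 5.6.** *Suppose that $f$ is bounded and* (A4) *holds. Put $V=S_t\circ\dots\circ S_2$, so that $\tilde f_t=\hat f_1V'(\hat F_1)$. On $\Omega$, for each fixed $k\ge1$,*

$$\sup_{[0,1]}|V^{(k)}|\lesssim h^{1-k}.$$

**PROOF.** By Lemma 5.3, $P_n(I)\lesssim|I|+1/n$ for all intervals $I$. Hence $\sup|\hat F_1-\mathbb F_n|\lesssim h$.

Let $e(y)+y$ be the empirical cdf of the points $\tilde F_{j-1}(X_i)$, and extend $e$ to an odd function of period 2. Then

$$\sup|e|=\sup|\tilde F_{j-1}-\mathbb F_n|,\qquad S_j(y)=y+(\phi_{h_j}*e)(y).$$

Thus $\sup|\tilde F_j-\mathbb F_n|\le2\sup|e|$, and by induction $\sup|e|\lesssim h$ at every step. Differentiating the convolution gives $|S_j^{(k)}|\lesssim h^{1-k}$. Composition preserves these bounds. □

**PROOF OF THEOREM 2.1.** Write $\log(\hat f_t/f)=\log r_t+\log(\hat f_t/f_t)$, and apply Lemma 5.2 on $Z_2$ and Lemma 5.4. □

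**REMARK 5.1.** If every $\sigma_j=1$, the proofs of Lemmas 5.1 and 5.4 are unchanged. In Lemma 5.2, treat step $t$ like step 1, with $\nu=p$ and with 1 in place of $\theta_{t-1}$. This is permitted by (5.3), since $p\circ g=\phi/g'$. The result is $|\log r_t|\lesssim\min(1,\omega_t)^2$, and (5.8) gives Remark 2.1.

**PROOF OF COROLLARIES 2.1 AND 2.2.** Since $\hat f_t$ and $f$ are densities,

$$\int|\hat f_t-f|=2\int(1-\hat f_t/f)_+\,dF\le2\int\min\{1,|\log(\hat f_t/f)|\}\,dF.$$

On $\Omega$ the last integrand is $\lesssim\theta_t+\min(1,\eta)$ everywhere. This follows from Theorem 2.1 where $\eta\le\ell^{-C}$, and is trivial elsewhere. Integration gives (2.4), because $\int\phi^{1/2}<\infty$ and $\Omega^c$ contributes at most $2n^{-2}$.

For Corollary 2.2, (A1) gives $n^{-B_1}\le\lambda\le n^{B_1}$ on $Z_1$. Hence $H\lambda\le n^{-1/4}$ and $h_1\lambda\ge1$ there, while $P(Z_1^c)\le n^{-1/2}$. The first two terms in (2.4) are therefore $O(n^{-1/2})$. The third is $n^{-(1-\varepsilon)/2}$. □

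From now on, put $u=\min(F,1-F)$. Assumption (A3) and (5.1) imply

$$\lambda\le C(1+|z|)^Cu^\xi. \tag{5.16}$$

By the moment condition and the Cauchy–Schwarz inequality, $\int f^{1/2}$ and $\int f_1^{1/2}$ are bounded. Since $\operatorname{Var}\hat f_1\le f_1/(nh_1)$,

$$\mathbb E\Delta_n\le C(nh)^{-1/2},\qquad\text{where }\Delta_n=\int|\hat f_1-f_1|\ge\sup|\hat F_1-F_1|. \tag{5.17}$$

**PROOF OF THEOREM 2.2.** The upper bound follows from (2.4), (5.16) on $Z_2$ and

$$\int_0^1\min(1,Hu^\xi)^2\,du\lesssim H^{\min(\gamma,2)}.$$

By Lemma 5.5, it remains to show that $R(\hat f_t)\gtrsim h^\beta$.

First let $\gamma\le2$. Concavity of $\phi\circ\Phi^{-1}$, applied to the derivative of (2.1), gives $\hat T_j'\le\sigma_j\hat T_{j-1}'/h_j$. This is an instance of a known property of Gaussian smoothing; compare Bakry and Ledoux (1996). Thus, for every sample,

$$\hat T_t'\le2/H. \tag{5.18}$$

Put $x_n=a+H/\ell$ and $u_n=F(x_n)\gtrsim H^\gamma$. If $\hat F_t(x_n)\le u_n/2$, the $L_1$ error is at least $u_n/2$. Otherwise (5.18) gives

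$$\hat F_t(a)\ge\Phi\big(\Phi^{-1}(u_n/2)-2/\ell\big)\ge u_n/4,$$

because $|\Phi^{-1}(u_n/2)|\le C\ell^{1/2}$. In either case the error is at least $u_n/4$.

Now let $\gamma>2$, so that $\xi>-1/2$. Define $Lv=v''-zv'=(\phi v')'/\phi$ and

$$q_1=\tfrac12c_1^2\,(f''/f)\circ g_0,\qquad q_j=-\tfrac12c_j^2Lq_{j-1}.$$

We claim that $h^{-2j}(r_j-1)\to q_j$ locally uniformly, together with $2(t-j)$ derivatives. For $j=1$ this is the usual kernel expansion.

Suppose the claim holds for $j-1$. Then $F_{j-1}\to F$, and by (5.2) $g_{j-1}$ tends locally uniformly to the identity, with $2(t-j)+3$ derivatives. In the notation of (5.9), it follows that $h^{-2(j-1)}(\nu-1)\to-q_{j-1}$, with $2(t-j)+2$ derivatives. If functions $v_n$ with a common compact support converge to $v$ with $k+2$ derivatives, Taylor's theorem shows that $h_j^{-2}(Qv_n-v_n)\to Lv/2$ with $k$ derivatives. The part removed by a cutoff is negligible, as in Lemma 5.2. The claim for $j$ now follows from (5.9).

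We show that $q_t\not\equiv0$. By (A1), $|f'|$ and $\phi|q_j'|$, for $j<t$, are at most $C(1+|z|)^C\phi\lambda^2$. By (5.16), they tend to 0 as $|z|\to\infty$.

Suppose $q_j\equiv0$ for some $j\ge2$. Then $\phi q_{j-1}'$ is constant, hence zero, and so $q_{j-1}$ is constant. But $\phi q_{j-1}$ is a multiple of the derivative of $\phi q_{j-2}'$, or of $f'\circ g_0$ when $j=2$. It therefore integrates to zero, and $q_{j-1}\equiv0$. Thus $q_t\equiv0$ would imply $f''\equiv0$, and then $f'\equiv0$. This is impossible, since $f\to0$ at $a$.

Integrating over a compact interval on which $q_t\ne0$ and using Lemma 5.4, we obtain $h^{2t}\lesssim R(\hat f_t)+(nh)^{-1/2}$. Lemma 5.5 completes the proof. □

**PROOF OF THEOREM 2.3.** Fix $0<\varepsilon<1/2$. Let $\nu$ now be the density of $F_1(X_1)$, so that $\nu(F_1)=f/f_1$. Let $Q$ now be the operator with kernel $k_{h_j}$. It is a contraction of $L_1[0,1]$ that fixes constants.

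On $Z_M$, (A1) gives $|f^{(k)}|\lesssim f\lambda^k$ for $k\le4$. If $h\lambda\le n^{-c}$ at a point $x$ with $T(x)\in Z_M$, Taylor's theorem within distance $\delta/(2\lambda)$ of $x$ and a Gaussian tail bound give

$$|F_1-F|\lesssim u(h\lambda)^2,\qquad\left|\frac f{f_1}-1+\frac{h_1^2f''}{2f}\right|\lesssim(h\lambda)^4. \tag{5.19}$$

*Upper bound.* Apart from negligible terms, $h_jk_{h_j}(y,\tilde F_{j-1}(\cdot))$ is a sum of three unimodal functions bounded by 1. Lemma 5.3 and Jensen's inequality give, on $\Omega$,

$$\int_0^1\big|(P_n-P)k_{h_j}(y,\tilde F_{j-1}(\cdot))\big|\,dy\lesssim(nh)^{-1/2}.$$

Define $\hat\nu$ by $\hat\nu(\tilde F_{j-1})=f/\tilde f_{j-1}$. The last display bounds $\|S_j'-Q\hat\nu\|_1$. A change of variable therefore shows that, for any $v\in L_1[0,1]$,

$$\int|\tilde f_j-f|=\|S_j'-\hat\nu\|_1\lesssim\|Qv-v\|_1+\|\hat\nu-1-v\|_1+(nh)^{-1/2}. \tag{5.20}$$

With $v=0$, the middle term is $\int|\tilde f_{j-1}-f|$. It thus suffices to treat $j=2$.

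Put $y_0=h^{1-\varepsilon}$ and $v=\chi(\nu-1)$. Here $\chi$ is a smooth cutoff with $|\chi^{(k)}|\le Cy_0^{-k}$, equal to 0 where $\min(y,1-y)\le y_0$ and to 1 where $\min(y,1-y)\ge2y_0$.

Since $f$ is bounded, $|F_1-F|\le Ch$. If $y=F_1(x)$ is in the support of $\chi$, then $u$ is comparable to $\min(y,1-y)$ and $h\lambda\le Ch^\varepsilon$. Lemma 5.2 with $j=1$, (5.16) and $dy/dz=\phi r_1$ give

$$|v^{(k)}(y)|\lesssim h^2u^{2\xi-k},\qquad k=0,1,2.$$

As $-1\le\xi<1/2$, it follows that $\|v\|_\infty+\|v'\|_1\lesssim1$. The operator $Q$ convolves the even 2-periodic extension of $v$ with $\phi_{h_2}$, so

$$\|Qv-v\|_1\le\tfrac12h_2^2\|v''\|_1\lesssim h^4y_0^{2\xi-1}\le h^{3+2\xi}\le h^\beta.$$

Here we used $3-2/\gamma\ge\gamma$ for $1\le\gamma\le2$. Next,

$$\|\hat\nu-1-v\|_1=\int|f-\hat f_1-\hat f_1v(\hat F_1)|\le\|\nu-1-v\|_1+(1+\|v\|_\infty+2\|v'\|_1)\Delta_n.$$

The first term on the right is at most $\int_{\{u\le3y_0\}}|f_1-f|$. Let $F(x_0)=3y_0$. The left part of this integral equals

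$$2\int_{-\infty}^{x_0}(f-f_1)_++(F_1-F)(x_0).$$

Apply Lemma 5.2 on $Z_3$, whose complement has probability at most $h^4$, together with (5.16) and (5.19). This shows that the last expression is

$$\lesssim\int_0^{3y_0}\min(1,hu^\xi)^2\,du+h^2y_0^{1+2\xi}+h^4\lesssim h^{\beta-2\varepsilon}.$$

The right part is bounded in the same way. By (5.17) and (5.20),

$$R(\tilde f_t)\lesssim h^{\beta-2\varepsilon}+(nh)^{-1/2}.$$

*Lower bound.* Let $J$ be an interval with $\int_Jf_1\le Ch$. By Lemma 5.6, on $\Omega$,

$$\int_J|\hat f_1V'(\hat F_1)-f_1V'(F_1)|\le\Big(\sup V'+\sup|V''|\int_Jf_1\Big)\Delta_n\lesssim\Delta_n.$$

Hence

$$\int_J|V'(F_1)-f/f_1|\,f_1\lesssim\int|\tilde f_t-f|+\Delta_n. \tag{5.21}$$

We will choose $J$ so that the left side is at least $ch^{\beta+2\varepsilon}$ on $\Omega$. Then (5.17) and Lemma 5.5 give $R(\tilde f_t)\gtrsim h^{\beta+2\varepsilon}+(nh)^{-1/2}$. Since $\varepsilon$ is arbitrary, this will prove the theorem.

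Suppose $1\le\gamma\le2$. Take $d=h^{1+\varepsilon}$ and $J=[a-d,a+d]$. On $J$, $f_1$ lies between two constant multiples of $h^{\gamma-1}$. The ratio $f/f_1$ is zero on $[a-d,a)$ and is at least $ch^{\varepsilon(\gamma-1)}$ on $[a+d/2,a+d]$.

By Lemma 5.6, the oscillation of $V'(F_1)$ on $J$ is $\lesssim h^{\varepsilon+\gamma-1}$, and hence is $o(h^{\varepsilon(\gamma-1)})$. So $|V'(F_1)-f/f_1|\ge ch^{\varepsilon(\gamma-1)}$ throughout one of the two subintervals. The left side of (5.21) is at least $cd^\gamma\ge ch^{\gamma+2\varepsilon}$.

Suppose $\gamma>2$, so that $|\xi|<1/2$. Take $u_0=h^{1+\varepsilon}$ and $J=\{x:u_0/2\le F_1(x)\le u_0\}$. Where $u_0/4\le F\le2u_0$, (5.16) gives $h\lambda\lesssim hu_0^\xi\le n^{-c}$. Thus (5.19) applies there, and by monotonicity $F_1/F\to1$ uniformly on $J$.

In cases (i) and (iii) of (A3), $f''/f\sim cF^{2\xi}$. In case (ii), Mills' ratio shows that on $J$ the ratio $f''/f$ equals $-2\tau^{-2}\log(F/u_0)+o(1)$, plus a constant depending on $n$. By (5.19), uniformly for $1/2\le s\le1$,

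$$\nu(u_0s)=a_n+h^2u_0^{2\xi}\{c'\psi(s)+o(1)\}.$$

Here $a_n$ does not depend on $s$, $c'\ne0$, and $\psi(s)$ is $s^{2\xi}$ if $\xi\ne0$ and $\log s$ if $\xi=0$.

Fix an integer $k\ge4/\varepsilon$. By Lemma 5.6, $V'(u_0s)$ differs from a polynomial in $s$ of degree less than $k$ by an amount $\lesssim h^{k\varepsilon}$, which is $o(h^2u_0^{2\xi})$. The function $\psi$ is not a polynomial, so its $L_1[1/2,1]$ distance from these polynomials is positive. The left side of (5.21) is therefore

$$u_0\int_{1/2}^1|V'(u_0s)-\nu(u_0s)|\,ds\ge ch^2u_0^{1+2\xi}\ge ch^{3+2\xi+2\varepsilon}.\qquad\square$$

**PROOF OF COROLLARY 2.3.** Here $z=x$ and $\lambda=1$. By the Cauchy–Schwarz inequality on $Z_2$,

$$\int|\tilde f_t-f|=2\int(f-\tilde f_t)_+\le4\ell^{1/4}\Big\{\int(\tilde f_t-f)^2\Big\}^{1/2}+2n^{-2}.$$

Theorem 2.3 gives $R(\tilde f_t)\ge n^{-3/7-o(1)}$, and the first assertion follows by Jensen's inequality.

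For the second, put $h=n^{-1/(4t+1)}$ and $J=\{\eta\le\ell^{-C'}\}$, with $C'$ large. On $\Omega$, Theorem 2.1 gives

$$\int_J(\hat f_t-f)^2\lesssim H^4+(nh)^{-1}.$$

At the ends of $J$, (5.2), (5.8) and Lemma 5.2 give $m_t\lesssim\phi\lesssim(nh)^{-1}$. By (5.7) and Lemma 5.4, the mass of $\hat f_t$ outside $J$ is $\lesssim(nh)^{-1}$. By (5.18), $\hat f_t\le2H^{-1}\phi(\hat T_t)$, which is $\lesssim(nhH)^{-1}$ outside $J$. Since $nhH\ge1$,

$$\int_{J^c}(\hat f_t^2+f^2)\lesssim(nh)^{-1}.$$

Finally, (5.18) gives $\int\hat f_t^2\le1/H\le n$ for every sample, so $\Omega^c$ contributes $O(1/n)$. □
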